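# The Dimension-Free Iteration Complexity of Policy Iteration for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps policy iteration (PI) needs on the Linear Quadratic Regulator (LQR) when the bound may not depend on the dimension. Krauth, Tu and Recht showed that roughly $\kappa\log(1/\varepsilon)$ steps suffice, where $\kappa$ measures the conditioning of the problem and of the initial controller. We improve this to $O(\sqrt{\kappa}+\log\log(1/\varepsilon))$. Our main result is that the exponent $1/2$ is optimal. For every $\eta>0$, we construct instances on which the controller is still at distance at least one from the optimum after $\Omega(\kappa^{1/2-\eta})$ steps. In particular, no bound that is polylogarithmic in $\kappa$ holds in all dimensions. The lower bound also applies to least-squares policy iteration with sufficiently long rollouts.

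## 1 Introduction

Policy iteration for LQR is Newton's method on the Riccati equation [10, 8]. It converges from every stabilizing controller, and the convergence is eventually quadratic. The length of the phase before quadratic convergence is less well understood. It matters in reinforcement learning, where each step requires a policy evaluation from data.

In their analysis of least-squares policy iteration (LSPI), Krauth, Tu and Recht [11] bound the number of steps by a condition number $L/\mu$ times a logarithm. Their bound does not involve the dimension. Its proof uses only the fact that a step of PI is at least as good as a step of value iteration. This leaves a wide range of possibilities. PI could be as slow as value iteration in the worst case. It could also need only logarithmically many steps, as it does on scalar systems.

We show that neither is true. PI always converges within about $\sqrt{L/\mu}$ steps, and there are instances on which it takes $(L/\mu)^{1/2-o(1)}$ steps. The upper bound follows from a short inequality that links the progress of one step to the error along the optimal trajectory. The lower bound is a recursive construction in which parts of the system that converge early act as timers for the rest. These instances have exponentially large dimension, so our conclusion concerns dimension-free bounds such as that of [11].

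## 2 Main Results

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The stage cost is $x^\top Sx+u^\top Ru$ with $S,R\succ0$. A stabilizing gain $K$ has value matrix
$$V^K=\mathsf{dlyap}(A+BK,\;S+K^\top RK),$$
where $\mathsf{dlyap}(M,X)=\sum_{t\ge0}(M^t)^\top XM^t$. This matrix gives the total cost of the noiseless system, and the noise plays no role until Section 2.3.

From a stabilizing $K_0$, exact PI sets
$$V_k=V^{K_k},\qquad K_{k+1}=-(R+B^\top V_kB)^{-1}B^\top V_kA .$$
Every $K_k$ is stabilizing, $V_\star\preceq V_{k+1}\preceq V_k$, and $(K_k,V_k)$ converges to the optimal pair $(K_\star,V_\star)$ [8].

**Notation.** For a symmetric matrix $M$ we write $M(x)=x^\top Mx$. As in [11], let
$$\mu=\min\{\lambda_{\min}(S),\lambda_{\min}(R)\},\qquad L=\max\{\|S\|,\|R\|\}+2(\|A\|^2+\|B\|^2+1)\max\{1,\|V_0\|\}.$$
We also use
$$\kappa_\star=\lambda_{\max}(S^{-1}V_\star),\qquad \kappa_0=\lambda_{\max}(S^{-1}V_0),\qquad e_k=\lambda_{\max}(V_\star^{-1}V_k)-1 .$$
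Then $1\le\kappa_\star\le\kappa_0\le L/\mu$. The invariant metric used in [11] is $\delta_\infty(V_k,V_\star)=\log(1+e_k)$. Theorem 2.2 of [11] takes
$$1+\left\lceil(1+L/\mu)\log\frac{2\log(\|V_0\|/\lambda_{\min}(V_\star))}{\varepsilon}\right\rceil \tag{2.1}$$
policy improvement steps.

### 2.1 Upper Bound for Exact Policy Iteration

Our first result reduces the leading factor in (2.1) to its square root and separates it from the accuracy.

**Theorem 2.1.** *For every LQR instance and every stabilizing $K_0$:*

1. *$e_{k+m}\le \dfrac{2\sqrt{\kappa_\star}}{m+1}\,e_k$ for all $k,m\ge0$.*
2. *For $\varepsilon\in(0,1/2]$, we have $e_N\le\varepsilon$ whenever $N\ge31\sqrt{\kappa_0}+\lceil\log_2\log_2(1/\varepsilon)\rceil$.*

*Moreover, $\|K_N-K_\star\|^2\le (L/\mu)\,e_N$.*

By the first part, the error halves every $4\sqrt{\kappa_\star}$ steps, however poor the initial controller is. Value iteration can need order $\kappa_\star$ steps for this, as the scalar example $B=0$, $A^2=1-1/\kappa_\star$ shows.

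The $\log\log(1/\varepsilon)$ term is necessary. For $A=B=S=R=1$ and $K_0=-1$, we have $|K_{k+1}-K_\star|\ge(V_k-V_\star)/9\ge|K_k-K_\star|^2/9$.

The proof of Theorem 2.1 is in Appendix A.

### 2.2 Lower Bound for Exact Policy Iteration

Our main result shows that the exponent in Theorem 2.1 cannot be lowered.

**Theorem 2.2.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. For every $N\ge2$ there are an LQR instance and a stabilizing $K_0$ such that*
$$\|A\|,\|B\|\le C_\eta,\qquad \mu\ge1,\qquad L\le C_\eta N^{2+\eta},\qquad d\le n\le N^{C_\eta N},$$
*and exact PI satisfies*
$$\|K_k-K_\star\|\ge1\quad\text{and}\quad\delta_\infty(V_k,V_\star)\ge1\qquad\text{for all }k\le N .$$

Together, Theorems 2.1 and 2.2 show that the worst-case number of steps needed for constant accuracy is $(L/\mu)^{1/2\pm o(1)}$. The same holds with $\kappa_0$ in place of $L/\mu$. The dimension bound has a further consequence. If $f$ is nondecreasing and $f(n)\,\mathrm{polylog}(L/\mu)$ steps always suffice for constant accuracy, then $f(n)\ge(\log n)^{1-o(1)}$.

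The proof is in Appendix B. Its basic object is a *clock*, a subsystem whose value drops to zero at a prescribed iteration. An input that is charged through a clock looks prohibitively expensive until that iteration. Suppose $h$ such inputs become cheap together and act in slowly turning directions. Their greedy corrections then combine into a quarter turn of the state, which lowers the cost by only $O(1/h)$, so the iteration is wasted.

We prolong this wasted step by placing a smaller copy of the construction in front of each input. Each level of nesting multiplies the delay by $\ell$ and the depth of the system by $O(\ell^2)$. The depth determines $L/\mu$.

### 2.3 Approximate Policy Iteration

The improved rate is stable under errors in the improvement step.

**Proposition 2.3.** *Let $K_0,K_1,\dots$ be stabilizing gains with values $V_k$. Let $\overline V_{k+1}$ be the value of the exact PI update of $K_k$, and suppose that $V_{k+1}\preceq\overline V_{k+1}+\nu V_\star$ for all $k$, where $\nu\ge0$. Then, with $m=\lceil4\sqrt{\kappa_\star}\rceil$,*
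$$e_{jm}\le2^{-j}e_0+3m\nu\qquad\text{for all }j\ge0 .$$

The differences $V_{k+1}-\overline V_{k+1}$ are the ones that [11, Appendix B.2] bounds in terms of the error of the estimated $Q$-function.

In the other direction, more data does not remove the lower bound.

**Corollary 2.4.** *Run $\mathsf{LSPIv2}$ of [11] on the instance of Theorem 2.2. Use independent rollouts of length $T$ and a fixed positive exploration variance no larger than the process noise variance. With probability tending to one as $T\to\infty$, its iterates satisfy $\|K_k-K_\star\|\ge1/2$ for all $k\le N$.*

The guarantee of [11, Theorem 2.2] holds for all sufficiently large $T$. In a guarantee of that form, the factor $L/\mu$ in (2.1) therefore cannot be replaced by $(L/\mu)^{c}$ with $c<1/2$. Both statements of this subsection are proved in Appendix C.

## 3 Related Work

Kleinman [10] and Hewer [8] proved monotone and quadratic convergence of PI; see also Bu et al. [3]. Guo and Lancaster [7] analyze the linear convergence that occurs when the derivative at the solution is singular. Benner and Byers [2] add a line search to correct erratic early steps. Reis [14] studies convergence in infinite dimensions.

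The closest results to ours are two global rates. Fazel et al. [4] show that the cost gap contracts by a factor $1-\lambda_{\min}(\Sigma_0)/\|\Sigma_{K_\star}\|$ per step, where $\Sigma_0$ is the initial covariance and $\Sigma_{K_\star}$ is the accumulated optimal state covariance. Krauth et al. [11] obtain (2.1) from the contraction theory of Lee and Lim [12]. Both iteration counts are linear in a condition number.

More recently, Rodríguez, Sosa and Becerril [15] gave matching upper and lower bounds on the error floor of inexact PI near the optimum. These do not concern the global phase. We know of no earlier square-root upper bound, or polynomial lower bound, for PI on LQR.

For finite decision processes and games, lower bounds on PI are due to Friedmann [6] and Fearnley [5], and recently to Zhong and Ye [17]. Their gadgets rely on discrete switches between actions, which LQR does not have. Our use of subsystems as timers is in the spirit of the deceleration lanes of [6, 5].

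We borrow several other ideas:

- Turning a vector almost without loss by many small projections is the mechanism of the quantum Zeno effect, in the form given by Aharonov and Vardi [1].
- Appendix A combines the cost difference identity (see [4]) with a version of Kalman's return difference inequality [9].
- Appendix B.5 uses a storage function [16] for potential-based cost shaping [13].

## 4 Conclusion

We showed that the dimension-free iteration complexity of PI on LQR has exponent exactly $1/2$ in the condition number. We do not know whether the loss $\eta$ in Theorem 2.2 can be removed, and our constant $C_\eta$ is very large. We have also not addressed the second place where conditioning enters the bound of [11], namely the number of samples per policy evaluation.

## Appendix A. Analysis for the Upper Bound

Let $\mathcal L(X)=\mathsf{dlyap}(A+BK_\star,X)$. This map preserves the semidefinite order, and $\mathcal L(S)\preceq V_\star$. Hence
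$$\mathcal L(V_\star)\preceq\kappa_\star V_\star,\qquad \mathcal L(V_0)\preceq\kappa_0V_\star. \tag{A.1}$$

**Lemma A.1.** *Let $K$ be stabilizing with value $V$, and let $\overline K$ be its PI update, with value $\overline V$. Put*
$$H=R+B^\top VB,\quad G=(K-\overline K)^\top H(K-\overline K),\quad D=V-\overline V,\quad E=V-V_\star .$$
*Then $D=\mathsf{dlyap}(A+B\overline K,G)\succeq G$ and $E\preceq\mathcal L(G)$. Moreover, for all $x$,*
$$E(x)\le2\sqrt{D(x)\,\mathcal L(G)(x)} .$$

*Proof.* Completing the square gives
$$S(x)+R(u)+V(Ax+Bu)-V(x)=H(u-\overline Kx)-G(x).$$
Summing along any exponentially decaying noiseless trajectory, we get
$$\sum_t\big(S(x_t)+R(u_t)\big)-V(x_0)=\sum_tH(u_t-\overline Kx_t)-\sum_tG(x_t). \tag{A.2}$$
We apply (A.2) to three trajectories.

For the trajectory $\bar x_t$ of $\overline K$ from $x$, it gives $D(x)=\sum_tG(\bar x_t)$.

For the optimal trajectory $(x_t^\star,u_t^\star)$ from $x$, it gives $E(x)=b-a$, where
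$$a=\sum_tH(u^\star_t-\overline Kx^\star_t),\qquad b=\sum_tG(x_t^\star)=\mathcal L(G)(x).$$
In particular, $E(x)\le b$ and $a\le b$.

The difference of these two trajectories starts at zero. It has nonnegative cost and the same deviations $u^\star_t-\overline Kx_t^\star$ from $\overline K$. So (A.2) gives $\sum_tG(x_t^\star-\bar x_t)\le a$.

The triangle inequality now yields $\sqrt b\le\sqrt{D(x)}+\sqrt a$. Therefore
$$E(x)=(\sqrt b-\sqrt a)(\sqrt b+\sqrt a)\le2\sqrt{D(x)\,b}.\qquad\square$$

Write $H_k,G_k,D_k,E_k$ for these matrices at $K=K_k$. For any set $I$ of indices, Cauchy–Schwarz gives
$$\sum_{k\in I}E_k(x)\le2\Big(\sum_{k\in I}D_k(x)\Big)^{1/2}\Big(\mathcal L\Big(\sum_{k\in I}G_k\Big)(x)\Big)^{1/2}. \tag{A.3}$$

*Proof of Theorem 2.1.* Telescoping gives $\sum_{k\ge j}G_k\preceq\sum_{k\ge j}D_k\preceq E_j$. We also have $E_j\preceq e_jV_\star$ and $E_j\preceq V_0$. Since $E_k$ is nonincreasing, (A.1) and (A.3) give
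$$(m+1)\,e_{j+m}\le2\min\{\sqrt{\kappa_\star}\,e_j,\ \sqrt{\kappa_0e_j}\}. \tag{A.4}$$
This proves the first part.

For small errors we need a sharper bound on $G_k$. Let $A_{k+1}=A+BK_{k+1}$. Since $RK_{k+1}+B^\top V_kA_{k+1}=0$, we have $H_{k+1}(K_{k+1}-K_{k+2})=-B^\top D_kA_{k+1}$. Also $B^\top D_kB\preceq e_kH_{k+1}$. Hence
$$G_{k+1}=A_{k+1}^\top D_kBH_{k+1}^{-1}B^\top D_kA_{k+1}\preceq e_kA_{k+1}^\top D_kA_{k+1}\preceq e_kD_k .$$
It follows that $\sum_{k>j}G_k\preceq e_j^2V_\star$. Using this in (A.3), and in $E_{j+1}\preceq\mathcal L(G_{j+1})$, we obtain
$$m\,e_{j+m}\le2\sqrt{\kappa_\star}\,e_j^{3/2},\qquad e_{j+1}\le\kappa_\star e_j^2 . \tag{A.5}$$

We now count steps in three phases.

- By (A.4), an error of at most $2^i$ falls to at most $2^{i-1}$ within $\lfloor4\sqrt{\kappa_02^{-i}}\rfloor$ steps. Summing over $i\ge1$, the error is at most $1$ after at most $10\sqrt{\kappa_0}$ steps.
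- By (A.5), an error of at most $2^{-i}$ falls to at most $2^{-i-1}$ within $\lceil4\sqrt{\kappa_\star2^{-i}}\rceil$ steps. This count is at most $6\sqrt{\kappa_\star2^{-i}}$ while $\kappa_\star2^{-i}>1/2$. So $\kappa_\star e_k\le1/2$ after at most $21\sqrt{\kappa_\star}$ further steps.
- From then on, $\kappa_\star e_{k+1}\le(\kappa_\star e_k)^2$.

This proves the second part. Finally, apply (A.2) with $K=\overline K=K_\star$ along the trajectory of $K_N$. It gives $E_N\succeq(K_N-K_\star)^\top R(K_N-K_\star)$, so $\|K_N-K_\star\|^2\le e_N\|V_\star\|/\mu\le e_NL/\mu$. $\square$

## Appendix B. Analysis for the Lower Bound

We first build instances with $R=I$ and $S\succeq0$. Section B.5 converts them to instances with positive definite costs.

### B.1 Tree Instances and Clocks

A *tree instance* is specified by a finite rooted tree. Each node has a state vector $x$, at most one scalar input $u$, and a stage cost $S(x)+u^2$. The next state of each child is a linear function of its parent's $(x,u)$. The next state of the root is zero.

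Every block diagonal gain is stabilizing, and PI preserves block diagonal form. At each node, PI reads
$$Q_k(x,u)=S(x)+u^2+\sum_{\text{children}}V_k^{\text{child}}(x^{\text{child}}),\qquad V_k(x)=Q_k(x,K_kx),\qquad K_{k+1}x=\arg\min_uQ_k(x,u).$$
The iterates at a node therefore depend only on the subtree below it. Induction from the leaves gives
$$V_{k+1}(x)\le Q_k(x,K_{k+1}x)\le V_k(x). \tag{B.1}$$
We build trees from the bottom up, and each use of a subtree is a fresh copy. State costs are zero unless stated otherwise.

Let $\psi(\gamma)=\gamma^2/(1+\gamma)^2$, and let $\psi^{j}$ denote its $j$-fold composition. Fix an integer $\ell\ge2$ and put
$$h=C_0\ell,\qquad r_0=(\ell+1)h,\qquad \tau=hr_0,\qquad \Lambda=3200/\psi^{\tau+2}(1/9).$$
Here $C_0\ge20$ is an absolute integer constant chosen in Section B.3. One more parameter $\rho$ is chosen last, and depends only on $\ell$.

**Definition B.1.** An *$m$-clock* is a tree with a scalar root state whose root values $V_k(x)=v_k^mx^2$ satisfy
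$$v^m_0\le\Lambda,\qquad v^m_m=1,\qquad v^m_k=0\ \text{ for }k>m.$$

A single node with cost $u^2$ and initial gain $K_0=1$ is a $0$-clock. **Every other node has initial gain zero.**

A *delay node* has state $(\xi,y)$ with $\xi$ scalar, and passes $(\xi+u,y)$ to its only child.

**Lemma B.2.** *Let $U_k$ be the values of the child of a delay node. Suppose that $U_j(\xi,y)=\gamma(\xi+\lambda^\top y)^2+\alpha(y)$, and that $U_k=U_k(y)$ does not depend on $\xi$ for $k>j$. Then the delay node has value $\psi(\gamma)(\xi+\lambda^\top y)^2+U_{j+1}(y)$ at iteration $j+1$, and value $U_k(y)$ at every iteration $k>j+1$.*

*Proof.* At iteration $j+1$ the input is $-\frac{\gamma}{1+\gamma}(\xi+\lambda^\top y)$. At all later iterations it is zero. $\square$

Stack $m$ delay nodes on a $0$-clock and rescale the root state. This gives root values with $v_m=1$, $v_0=1/\psi^m(1)$, and $v_k=0$ for $k>m$. So $m$-clocks exist for $m\le\tau+2$, and our $1$-clock has $v_0^1=4$. The difficulty is to keep $v_0^m$ and the coefficients of the system bounded as $m$ grows.

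### B.2 Wires

A *wire* is a path of nodes, possibly with side subtrees, that ends at a subtree called its *load*. The state at the entrance of the wire and the state of the load both have the form $w=(\xi,y)$. We call the scalar $\xi$ the *signal* and the vector $y$ the *passengers*. Let $w_0=(1,0)$, and let $\mathbf u$ be the vector of all inputs on the path. We require two properties.

- The wire delivers $w+p(\mathbf u)w_0$ to the load, where $p$ is linear.
- The cost incurred on the path, plus the iteration-$k$ values of the states sent to side subtrees, is a quadratic form $F_k(\mathbf u)$ that does not depend on $w$.

The forms $F_k$ are nonnegative and nonincreasing in $k$.

Let $U_k$ be the values of the load and $U_k'$ the values at the entrance. Write $\gamma_k=U_k(w_0)$ and $\gamma_k'=U_k'(w_0)$. Let $\mathbf u_k(w)$ be the inputs that policy $k$ applies from the entrance state $w$. These are linear in $w$, and
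$$U_k'(w)=F_k(\mathbf u_k(w))+U_k\big(w+p(\mathbf u_k(w))w_0\big),\qquad U_0'=U_0 .$$
No input on the wire moves the passengers. We may therefore set any of them to zero and analyze the wire on the remaining coordinates.

The next lemma shows that a wire is nearly transparent while moving the signal is expensive. Its bounds do not depend on the length of the wire.

**Lemma B.3.** *Suppose that $U_0\preceq\Gamma I$, and that $p(\mathbf u)^2\le\zeta^2F_k(\mathbf u)$ for all $\mathbf u$ and all $k<s$. Then:*

1. *$\|U'_k-U_k\|\le2\Gamma^{3/2}\zeta$ for all $k\le s$.*
2. *If $w_0^\top U_kw=0$ for all $k\ge s$, then $F_k(\mathbf u_k(w))\le2\Gamma^{3/2}\zeta\|w\|^2$ for all $k\ge s$.*

*Proof.* Fix a unit vector $w$. Write $\mathbf u_k=\mathbf u_k(w)$, $p_k=p(\mathbf u_k)$ and $g_k=w_0^\top U_kw$. Define
$$J_k=U_k'(w)-U_k(w)=F_k(\mathbf u_k)+2g_kp_k+\gamma_kp_k^2,$$
so that $J_0=0$. Summing the second inequality of (B.1) along the path gives
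$$F_k(\mathbf u_{k+1})+U_k(w+p_{k+1}w_0)\le U_k'(w)\le\Gamma .$$
This has two consequences. First, $|p_k|\le\zeta\sqrt\Gamma$ for $k\le s$. Second, since $F_k$ and $\gamma_k$ are nonincreasing,
$$J_{k+1}\le J_k+2(g_{k+1}-g_k)p_{k+1}\qquad\text{for all }k. \tag{B.2}$$

The matrices $U_k-U_{k+1}$ are positive semidefinite, so Cauchy–Schwarz gives
$$\sum_k|g_{k+1}-g_k|\le\sqrt{U_0(w_0)U_0(w)}\le\Gamma.$$
Thus $J_k\le2\Gamma^{3/2}\zeta$ for $k\le s$. Also $J_k\ge-2|g_kp_k|\ge-2\Gamma^{3/2}\zeta$ for these $k$. This proves the first claim.

If $g_k=0$ for $k\ge s$, then (B.2) gives $F_k(\mathbf u_k)\le J_k\le J_s$ for $k\ge s$. This proves the second. $\square$

### B.3 Holding a Value for Many Iterations

We now construct wires that keep their entrance value large for $r$ iterations, whatever the load does in the meantime.

**Proposition B.4.** *There are an absolute constant $C_0$ and a number $\rho=\rho(\ell)$ for which the following holds. Let $s\ge1$ and $r\ge0$, and suppose that $j$-clocks exist for all $j<s+r$. On every load with $\gamma_0\le\Lambda$ and $\gamma_s\ge1/10$ there is a wire, called a holder with start $s$ and duration $r$, such that:*

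- *(a) $p(\mathbf u)^2\le\zeta^2F_k(\mathbf u)$ for $k<s$, where $\zeta^2=20r_0/\rho$.*
- *(b) $\gamma'_{s+r}\ge\gamma_s/2$.*
- *(c) If $U_k$ does not depend on the signal for $k>s$, then $\mathbf u_k\equiv0$ for $k\ge s+r+h\min\{r,r_0\}$.*
- *(d) Its path has $O_\ell\big(r^{2+\log C_0/\log\ell}\big)$ nodes.*

*Proof.* We use induction on $r$. For $r=0$, take the empty wire. For $r\ge1$, the holder is a series of smaller wires that we call *rotors*.

Throughout, $C$ denotes absolute constants. We write $o(1)$ for a number, or a form, whose norm is bounded by a function of $(h,\Lambda,\rho)$ alone that tends to zero as $\rho\to\infty$. A single choice of $\rho$ therefore works for every start, duration and load.

**Step 1: construction of a rotor.** A rotor has a start $m\ge s$ and a duration $r'\ge1$, with $m+r'\le s+r$. Its load satisfies $\gamma_0\le\Lambda$ and $\gamma_m\ge1/20$. We multiply the signal by $\sqrt{\gamma_m}$ at the entrance and undo this at the exit. We may thus assume $\gamma_m=1$ and $\gamma_0\le20\Lambda$.

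Let $\theta=\pi/(2(h-3))$, so that $\theta\le1/20$. For $1\le t\le h$, put $\phi_t=\max\{t-3,0\}\,\theta$ and
$$q_t=(\sin\phi_t,\cos\phi_t),\qquad b_t=(\cos\phi_t,-\sin\phi_t).$$
Then $q_1=q_2=q_3=(0,1)$ and $q_h=(1,0)$.

Besides its passengers, which we suppress, the rotor carries a vector $z\in\mathbb R^2$ through stages $h,h-1,\dots,0$. An entrance node without input turns the incoming signal $x$ into $z=(x,0)$. Stage $0$ is a node without input that pays $z_2^2$ and hands $z_1$ to the load as its signal. Each stage $t\ge1$ consists of an inner holder followed by a gate.

- The *gate* has state $(\xi,z)$, where $\xi$ is a new scalar coordinate. It passes $z+ub_t$ to stage $t-1$. It sends $\sqrt\rho\,u$ to an $(m-1)$-clock and $\xi+u$ to an $m$-clock.
- The *inner holder* has start $m+1$ and duration $r'-1$. Its load is the gate, its signal is $\xi$, and $z$ is among its passengers. It is entered with $\xi=0$.

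Step 2 checks that the gate is an admissible load. A rotor is a wire, because $z_2$ and all the new signals start at zero.

Let $W_k^t(z)$ be the value on entering stage $t$, and let $U^t_k(\xi,z)$ be the value of its gate. The gate has
$$Q_k=W_k^{t-1}(z+ub_t)+(1+\rho v_k^{m-1})u^2+v_k^m(\xi+u)^2. \tag{B.3}$$
For $k\ge m+1$ this does not involve $\xi$. Hence $U_k^t$ does not depend on $\xi$ for $k\ge m+2$.

In Steps 2 and 3 we set the rotor's own passengers to zero. Then $W_k^0=\mathrm{diag}(\gamma_k,1)$ and $U_0^t\preceq20\Lambda I$. By (a) and Lemma B.3 for the inner holder,
$$W_k^t(z)=U_k^t(0,z)+o(1)\qquad\text{for }k\le m+1. \tag{B.4}$$

**Step 2: iterations $m$ and $m+1$.** We argue by induction on $t$, starting from $W_m^0=I$.

In $Q_{m-1}$, the coefficient of $u^2$ is at least $\rho$, and the cross terms are bounded by $C\Lambda$. So the gain of the gate at iteration $m$ is $o(1)$. With (B.3) and (B.4), this gives $W_m^t=I+o(1)$.

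It follows that $Q_m=\|z+ub_t\|^2+u^2+(\xi+u)^2+o(1)$. At iteration $m+1$ the gate therefore applies $u=-(\xi+\langle z,b_t\rangle)/3$, up to an $o(1)$ error in the gain.

Write $z=xq_t+x'b_t$ and $W_{m+1}^{t-1}(z)=\alpha_tx^2+2\beta_txx'+\chi_tx'^2$. Then
$$U^t_{m+1}(\xi,z)=\alpha_tx^2+\tfrac23\beta_tx(2x'-\xi)+\tfrac{\chi_t}{9}(2x'-\xi)^2+\tfrac19(x'+\xi)^2+o(1). \tag{B.5}$$
In particular, $U^t_{m+1}(1,0)=(1+\chi_t)/9+o(1)\ge1/10$. Also $U_0^t(1,0)=v_0^m\le\Lambda$. So the gate is an admissible load.

Setting $\xi=0$ in (B.5) shows that $W^t_{m+1}$ has entries $\big(\alpha_t,\tfrac23\beta_t,\tfrac{4\chi_t+1}9\big)+o(1)$ in the frame $(q_t,b_t)$. The next frame is turned by $0$ or $\theta$. Since $0\preceq W_{m+1}^t\preceq I+o(1)$, we obtain
$$\begin{aligned}
|\beta_{t+1}|&\le\tfrac23|\beta_t|+\theta+o(1),\\
\alpha_{t+1}&\ge\alpha_t-\theta^2-\tfrac43\theta|\beta_t|-o(1),\\
\chi_{t+1}&\le\tfrac{4\chi_t+1}9+\theta^2+\tfrac43\theta|\beta_t|+o(1).
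\end{aligned}$$
Initially $\alpha_1=1$, $\beta_1=0$ and $\chi_1\le1$. For large $\rho$, induction gives
$$|\beta_t|\le4\theta,\qquad\alpha_t\ge1-7t\theta^2,\qquad\chi_t\le0.4\ \text{ for }t\ge3. \tag{B.6}$$
Hence $\gamma'_{m+1}=W^h_{m+1}(q_h)\ge1-C/h$.

**Step 3: iteration $k=m+r'$, when $r'\ge2$.** Define the linear form $\lambda_t$ by requiring that $\xi=-\lambda_t(z)$ minimize $U^t_{m+1}(\xi,z)$. By (B.5),
$$\lambda_t(z)=\frac{(1-2\chi_t)x'-3\beta_tx}{1+\chi_t}+o(1)\|z\| . \tag{B.7}$$

Let $F_k$ and $\mathbf u_k$ refer to the inner holder of stage $t$. Decompose its entrance state as
$$(0,z)=\lambda_t(z)\,(1,0)+(-\lambda_t(z),z).$$
Since $U^t_k(\xi,0)=0$, property (b) gives $F_k(\mathbf u_k(1,0))\ge1/20$. The second summand satisfies the hypothesis of the second part of Lemma B.3, with $s=m+1$. As $\sqrt{F_k}$ is a seminorm,
$$\sqrt{F_k(\mathbf u_k(0,z))}\ge|\lambda_t(z)|/\sqrt{20}-o(1)\|z\| . \tag{B.8}$$

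Now follow policy $k$ through the rotor from the unit signal. Let $z^{(t)}=x_tq_t+x'_tb_t$ be the state entering stage $t$, and let $f_t^2$ be the cost of that stage's inner holder. By (B.6)–(B.8), for large $\rho$,
$$|x_t'|\le C(f_t+\theta|x_t|)\qquad\text{for }t\ge3.$$
The gate of stage $t+1$ moves $z$ only along $b_{t+1}$. So for $3\le t<h$,
$$x_{t+1}=\langle z^{(t)},q_{t+1}\rangle=x_t\cos\theta+x'_t\sin\theta,\qquad |x_{t+1}|\le(1+C\theta^2)|x_t|+C\theta f_t .$$
We have $x_h=1$. The first three gates do not move $z_2$, so stage $0$ pays $x_3^2$. Therefore $\gamma'_k\ge x_3^2+\sum_tf_t^2$, and by Cauchy–Schwarz,
$$1\le(1+C\theta^2)^h\Big(|x_3|+C\theta\sum_tf_t\Big)\le(1+C\theta^2)^h(1+C^2h\theta^2)^{1/2}\sqrt{\gamma_k'} .$$
Since $h\theta^2\le C/h$, Steps 2 and 3 give an absolute constant $C_1$ such that every rotor satisfies
$$\gamma'_{m+r'}\ge(1-C_1/h)\,\gamma_m . \tag{B.9}$$
We fix $C_0\ge\max\{20,4C_1\}$.

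**Step 4: a rotor becomes idle.** Now allow arbitrary passengers $y$. Suppose the load has values $U_k(y)$, independent of the signal, for all $k\ge k_0$. Put
$$k_1=\max\big\{k_0,\ m+r'+h\min\{r'-1,r_0\}\big\}.$$
For $k\ge k_1$, the clocks at the gates have value zero. By (c), the inner holders apply no inputs. Moreover $W_k^0=z_2^2+U_k(y)$.

Induction on $t$ in (B.3) now shows the following for $k\ge k_1+t$. The input of gate $t$ is a fixed multiple of $z_2$, and $W_k^t$ equals $U_k(y)$ plus a fixed multiple of $z_2^2$.

The rotor is entered with $z_2=0$. So for $k\ge k_1+h$ it applies no inputs, and its entrance value is $U_k(y)$. We say that it is *idle* from $k_1+h$ on.

**Step 5: assembling the holder.** If $r\le r_0$, use one rotor with start $s$ and duration $r$.

If $r>r_0$, split $r-r_0$ into $\ell$ parts that differ by at most one, discard any zero parts, and append a last part $r_0$. Use one rotor for each part. The first rotor starts at $s$ and sits on the load. Each later rotor starts when the previous one ends and uses it as its load.

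In both cases all inner holders have duration less than $r$, so the induction hypothesis applies to them. It remains to check the four properties.

*(b)* There are at most $\ell+1$ rotors, and $(1-C_1/h)^{\ell+1}\ge1/2$. So (B.9) gives (b). It also shows that each rotor has an admissible load.

*(a)* Only the gates of these rotors move the holder's signal, and there are at most $r_0$ of them. A gate input $u$ moves the signal by at most $\sqrt{20}\,|u|$. For $k<s$ it costs at least $\rho u^2$. Cauchy–Schwarz gives (a).

*(c)* For $r\le r_0$, apply Step 4 with $k_0=s+1$. For $r>r_0$, apply Step 4 to the rotors in order. All but the last are idle from
$$s+r-r_0+\tau+\ell h=s+r+\tau-h$$
on. For the last rotor we can then take $k_1=s+r+\tau-h$. It is idle from $s+r+\tau$ on, as required.

*(d)* Let $\mathrm{len}(r)$ be the largest path length of a holder of duration at most $r$. For $r>r_0$,
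$$\mathrm{len}(r)\le\ell h\,\mathrm{len}(\lfloor r/\ell\rfloor)+O_\ell(1).$$
Since $\ell h=C_0\ell^2$, this gives (d). $\square$

### B.4 Clocks for Every Iteration

A holder does not lose its value in a single step. To obtain a clock, we transfer that value to a short stack of delay nodes.

**Proposition B.5.** *For every $m\ge0$ there is an $m$-clock. Its root gain is $\pm1$ at iteration $m$ and zero afterwards.*

*Proof.* For $m\le\tau+2$, use the clocks of Section B.1. For larger $m$, use induction and put $s=m-\tau-1$.

Place a holder with start $1$ and duration $s-1$ on the $1$-clock. Rescale its entrance state so that its values $a_k$ satisfy $a_s=1$. By Proposition B.4, $a_0\le8$ and $a_k=0$ for $k\ge s+\tau$.

Above the holder, place a *transfer node* with state $(\xi,y)\in\mathbb R^2$. It passes $y+u$ to the holder and sends $\sqrt\omega(\xi+u)$ to an $s$-clock, where $\omega\in\{1,2\}$ is chosen below. This node has
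$$Q_k=a_k(y+u)^2+u^2+\omega v_k^s(\xi+u)^2 .$$
Its value does not depend on $\xi$ for $k\ge s+2$, and it vanishes for $k\ge s+\tau+1=m$.

At iteration $s+1$ it applies $u=-(y+\omega\xi)/(2+\omega)$. With $a=a_{s+1}\in[0,1]$, its value at that iteration is $\gamma(\xi+\lambda y)^2+\alpha y^2$ for some $\alpha$, where
$$\gamma=\frac{(1+a)\omega^2}{(2+\omega)^2}\ge\frac19,\qquad\lambda=\frac{1-(1+\omega)a}{\omega(1+a)} .$$
At least one of $|1-2a|$ and $|1-3a|$ is at least $1/5$. So we can choose $\omega$ with $|\lambda|\ge1/20$.

Stack $\tau$ delay nodes on the transfer node, and fix $\xi=0$ at the top one, whose state is then the scalar $y$. By Lemma B.2, the root value is $\psi^\tau(\gamma)\lambda^2\ge\psi^\tau(1/9)/400$ at iteration $m$ and zero afterwards. At iteration $0$ it is at most $8$. Rescaling the root state gives an $m$-clock.

For every $m$, the root's own input accounts for the whole value at iteration $m$. This gives the claim about the gain. $\square$

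### B.5 Proof of Theorem 2.2

Choose $\ell$ so that $\log C_0/\log\ell\le\eta$. In this section, $O(\cdot)$ hides constants that depend only on $\eta$. Let $(A,B,S,I)$ be the direct sum of the $m$-clocks for $0\le m\le N$.

Each of these clocks has a main path of $O(N^3)$ nodes. Each node on the path has $O(N)$ coordinates and at most two side clocks of smaller index. So $d\le n\le N^{O(N)}$. We also have $\|S\|\le1$.

**Lemma B.6.** *The matrices $A$, $B$ and $V_0$ have norm $O(1)$. There is an $M=O(N^{2+\eta})$ such that every noiseless trajectory satisfies*
$$\sum_{t\ge0}\|x_t\|^2\le M\Big(\|x_0\|^2+\sum_{t\ge0}\|u_t\|^2\Big).$$

*Proof.* With zero inputs, each scalar coordinate is either discarded or copied, with a scale factor, to one coordinate of one child. No coordinate receives two copies. So the coordinates split into disjoint chains.

One kind of chain is the coordinate $z_2$ of a rotor. Every other chain begins at the root of a clock, or runs as the signal of one inner holder or one delay stack before it enters a clock. From the root of a clock with index $m>\tau+2$, it runs through the delay stack and the transfer node as $y$. It then runs through one holder as its signal and ends in the $1$-clock. In a clock with smaller index, it runs down the delay stack to the $0$-clock.

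A chain is thus the signal of at most two holders. This has three consequences.

- Its length is $O(N^{2+\eta})$, by Proposition B.4(d).
- Only $O(1)$ inputs act on it. A holder's signal is moved by at most $r_0$ gates, and is a passenger of all the inner holders.
- The product of the scale factors along any part of it is $O(1)$, because the rescalings at the two ends of a rotor cancel.

Each input acts on at most four coordinates, with coefficients $O(1)$. These facts bound $\|A\|$ and $\|B\|$. Under $K_0$, each coordinate travels down its chain and is charged only at the end. So $V_0$ is diagonal with entries $O(1)$.

Finally, each entry of each $x_t$ is a linear combination of $O(1)$ entries of $x_0,u_0,u_1,\dots$, with coefficients $O(1)$. Each of those entries occurs in $O(N^{2+\eta})$ such combinations. Cauchy–Schwarz gives the stated inequality. $\square$

We now make the costs positive definite without changing the course of PI. Let $\sigma=1/(4M)$, and define
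$$P(x)=\sup_{(u_t)\in\ell^2}\ \sum_{t\ge0}\Big(\sigma\|x_t\|^2-\tfrac12\|u_t\|^2\Big),\qquad x_0=x .$$
By Lemma B.6, the objective is strongly concave in $(u_t)$. So $P$ is a quadratic form, and $0\preceq P\preceq I/4$. Fixing the first input gives $P(x)\ge\sigma\|x\|^2-\frac12\|u\|^2+P(Ax+Bu)$. Hence the stage cost
$$\tilde c(x,u)=S(x)+\|u\|^2+P(x)-P(Ax+Bu)$$
satisfies
$$\sigma\|x\|^2+\tfrac12\|u\|^2\le\tilde c(x,u)\le2\big(\|x\|^2+\|u\|^2\big).$$
Passing to $\tilde c$ adds $P(x)$ to the value function and to the $Q$-function of every stabilizing gain. It therefore leaves the PI gains unchanged.

To remove the cross term, complete the square:
$$\tilde c(x,u)=\tilde S(x)+\tilde R(u-K_\circ x).$$
The bounds on $\tilde c$ give $\sigma I\preceq\tilde S\preceq2I$ and $\frac12I\preceq\tilde R\preceq2I$. They also give $\|K_\circ\|\le2$, since $\frac12\|K_\circ x\|^2\le\tilde c(x,K_\circ x)\le\tilde c(x,0)$.

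The final instance is $(A+BK_\circ,\ B,\ \tilde S/\sigma,\ \tilde R/\sigma)$, started from $K_0-K_\circ$. Its PI gains are $K_k-K_\circ$ and its values are $(V_k+P)/\sigma$. Its system matrices have norm $O(1)$. It has $\mu\ge1$ and $L=O(M)=O(N^{2+\eta})$.

Fix $k\le N$, and let $x$ be the unit vector at the root of the $k$-clock. By Proposition B.5, the root gain is $\pm1$ at iteration $k$ and zero in the limit. So the $k$-th gain is at distance at least one from the optimal gain. The ratio of the $k$-th value to the optimal value at $x$ is $(1+P(x))/P(x)\ge5$. Hence $\delta_\infty\ge\log5\ge1$. $\square$

## Appendix C. Analysis for Approximate Policy Iteration

*Proof of Proposition 2.3.* Lemma A.1 and (A.3) hold for arbitrary stabilizing gains, with $D_k=V_k-\overline V_{k+1}$. Let $I=\{i,\dots,i+m-1\}$. By hypothesis, $D_k\preceq V_k-V_{k+1}+\nu V_\star$. Therefore
$$\sum_{k\in I}G_k\preceq\sum_{k\in I}D_k\preceq(e_i+m\nu)V_\star .$$
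By (A.1) and (A.3), $\sum_{k\in I}E_k\preceq2\sqrt{\kappa_\star}(e_i+m\nu)V_\star$.

Since $V_{k+1}\preceq V_k+\nu V_\star$, we also have $E_{i+m}\preceq E_k+m\nu V_\star$ for every $k\in I$. Averaging over $I$ gives $e_{i+m}\le\frac12e_i+\frac32m\nu$. Iterating this inequality proves the claim. $\square$

*Proof of Corollary 2.4.* We use Theorem 2.1 of [11]. For a fixed system and data-collecting gain, it states that LSTD-Q estimates the $Q$-matrix of a stabilizing gain to error $\widetilde O(T^{-1/2})$ with high probability, once $T$ exceeds a threshold. Its constants are uniform over compact sets of stabilizing gains.

$\mathsf{LSPIv2}$ projects this estimate onto $\{Q\succeq\mu I\}$ and takes the greedy gain. The projection fixes the true $Q$-matrix, and both maps are continuous. By induction on $k$, each of the first $N$ iterates converges in probability to the corresponding exact PI iterate as $T\to\infty$. The claim now follows from Theorem 2.2. $\square$
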